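# Mixtures of Markov Chains and MDPs in Polynomial Time: A Probing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by session data in which every user has a hidden type, we study mixtures of $m$ Markov chains or Markov decision processes (MDPs) with $S$ states and horizon $H$. Existing algorithms that run in time polynomial in $m$ need the components to be separated or algebraically non-degenerate. We give an algorithm that needs neither. It learns a mixture of Markov chains to total variation distance $\epsilon$ in time $\mathrm{poly}(m,S,H,1/\epsilon)$ in three settings: stationary reversible chains observed for any length of time, stationary chains observed for a logarithmic number of mixing times, and arbitrary chains with two trajectories per user. For latent bandits, and for latent MDPs with two episodes per user, it builds in polynomial time a simulator that is accurate under every history-dependent policy until it raises a flag. Policies that raise the flag can force only polynomially many repairs. The algorithm represents each history through a small set of probes of the latent variable, and turns the residuals of a failed least-squares fit into a new probe.

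## 1 Introduction

Sequential data are often collected from a population that contains several kinds of individuals. A standard model assigns each individual one of $m$ hidden types and each type its own Markov chain. If the system can also act, each type has its own MDP. The model has few parameters, but its likelihood is not concave, and fitting it is computationally difficult.

**Browsing Example:** Consider a website with $S$ pages. A visitor's type determines how she moves between pages, and the site records one short session per visitor. The site wants to predict her next page from her session so far. Two types may be very similar, so that no session reveals which of them produced it. Clustering the sessions is then impossible, yet prediction is still a meaningful goal.

Existing efficient methods work by identifying the types [2, 3, 4]. Identification can require a number of samples exponential in $m$, even when the pages in a session are independent given the type [5]. This leaves the following question.

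> Can the law of the trajectories be learned in time polynomial in all parameters, with no assumption on how the components differ from one another?

**A Latent Confounder Perspective:** The hidden type confounds the past and the future of a session. Sen, Shanmugam, Kocaoglu, Dimakis and Shakkottai [1] studied such a confounder in contextual bandits. Their reward matrix factors as $U=AW$, where the rows of $A$ are posteriors over the confounder. They locate every row by using a small random set of probe arms, and recover the rest of the matrix by small least-squares problems. Separability and restricted-isometry assumptions ensure that their probes are well conditioned.

A similar factorization holds for sequences if we treat each *history* as a context. Two difficulties appear. There are exponentially many contexts, and most are never seen. Also, no simple family of probes is guaranteed to be well conditioned. Our algorithm therefore constructs its own probes, and we prove that polynomially many suffice.

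### 1.1 Main Contributions

**1. (Mixtures of Markov Chains)** We answer the question above for stationary reversible chains of any length, for stationary chains observed beyond their mixing time, and for arbitrary chains with paired trajectories (Theorem 1). There is no separation, rank or minimum-weight assumption. To our knowledge, these are the first such algorithms whose running time is polynomial in $m$. Extending the result to all stationary chains would also learn decision trees in polynomial time (Section 2.5).

**2. (Efficient Simulators for Latent Bandits and MDPs)** With actions, the algorithm maintains a simulator that detects when it may be wrong (Theorem 2). Any policy that often triggers this detection can be used to repair the simulator in polynomial time. The number of repairs is polynomial, however many policies are tried. All superpolynomial computation in learning a near-optimal policy is thereby confined to planning inside the simulator.

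**3. (Probes from Residuals)** We show that the residuals of a failed least-squares fit define an experiment that is partly real and partly simulated. An exact change of measure shows that this experiment excites a direction of the latent space that the current probes miss.

### 1.2 Related Work

**Mixtures of Markov Chains:** Gupta, Kumar and Vassilvitskii [2] and Spaeh and Tsourakakis [3] recover the chains from short trails under non-degeneracy conditions. Kausik, Tan and Tewari [4] cluster trajectories of chains and MDPs under mixing and separation conditions. For independent symbols, recovery without separation is possible at a cost exponential in $m$ [5, 6]. These works recover parameters, whereas we learn the distribution.

**Density Estimation Without Separation:** Mixtures of $m$ product distributions on $n$ bits can be learned in time $(n/\epsilon)^{\mathrm{poly}(m)}$ [7, 8]. For identity-covariance Gaussians, polynomial time was obtained for bounded means in [9] and for arbitrary means in [10]. In these models the coordinates are independent given the type.

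**Latent Bandits and MDPs:** With one episode per user, latent MDPs require a number of samples exponential in $m$ [11]. See [13] for upper bounds and [14] for the separated case. For latent bandits with $K$ arms, Kwon et al. [12] use $\mathrm{poly}(K)+\mathrm{poly}(m,H)^{\min(m,H)}$ episodes, a moment-matching step and a planning oracle. Planning in a known latent MDP is PSPACE-hard [15].

**Techniques We Build On:** Two observations that share a latent variable are used to estimate Gram matrices in [4, 12, 20]. Linear representations of histories underlie spectral learning [16]. Low-rank sequence models are learned from queries on chosen prefixes in [17, 18, 19]. In particular, Liu and Moitra [18] control accumulated error by convex optimization. Golowich, Liu and Shetty [19] fit coefficients along a whole sequence and enlarge a basis adaptively. Our least-squares step is in that spirit, but we cannot query chosen prefixes. Declaring ignorance and planning optimistically come from [21, 22], and the determinant potential is standard [23].

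## 2 Problem Statement and Main Results

### 2.1 System Model

**Trials:** There are $S$ states, $K$ actions and $H$ steps. In each trial, nature draws a hidden $Z\in[m]$ with $\mathbb P(Z=z)=w_z$, and then an initial state $s_0\sim\mu_Z$. At step $t\in[H]$ the learner chooses $a_t$ and observes
$$s_t\sim P_{Z,t}(\cdot\mid s_{t-1},a_t).$$
Trials are independent. The learner knows $m$, or an upper bound on it. The case $K=1$ is a mixture of Markov chains.

**Policies:** A policy $\pi$ is any randomized history-dependent rule for choosing actions. We use it only as a black box. We write $\mathbb P^\pi$ for the law of the trajectory, and $\mathbb P_z^\pi$ for its law given $Z=z$.

**Episodes:** A trial has *$k$ episodes* if it consists of $k$ repetitions of one sequence of kernels, the first of which ignores the current state. The latent bandit of [12] has episodes of length one, and its state is the last reward.

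**Simulators:** A simulator $Q$ computes a distribution for $s_0$ and, given a history and an action, a distribution for the next state. It may raise a *flag* at a time determined by the history. We write $Q^\pi$ for the law of a simulated trajectory.

### 2.2 Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathrm{TV}$ for total variation distance. Throughout, $\epsilon,\delta\in(0,1/2)$ and $\theta=mSKH/(\epsilon\delta)$. *Polynomial* means polynomial in $m,S,K,H,1/\epsilon$ and $\log(1/\delta)$. The letter $C$ denotes a sufficiently large universal constant.

### 2.3 Main Results

**Theorem 1.** *Consider a mixture of $m$ Markov chains with $H\ge2$, and suppose that one of the following holds.*

*(a) Each chain is time-homogeneous and reversible with respect to its initial law:*
$$\mu_z(s)P_z(s'\mid s)=\mu_z(s')P_z(s\mid s').$$

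*(b) Each chain is time-homogeneous, starts from its stationary law and has mixing time at most $t_{\rm mix}$, and $H\ge C\,t_{\rm mix}\log\theta$.*

*(c) The chains are arbitrary, and each sample consists of two trajectories drawn independently from the same chain.*

*Then a polynomial-time algorithm outputs, with probability at least $1-\delta$, a distribution within total variation distance $\epsilon$ of the law of a sample. The output can be sampled, and its probabilities and next-state conditionals can be evaluated, in polynomial time.*

Case (a) covers mixtures of stationary random walks on arbitrary weighted undirected graphs. It needs no connectivity or mixing.

The three cases share one property, which we now define. Cut the trial into at most three *blocks* at times $0=t_0<t_1<\cdots$, the last of which is $H$. Block $j$ consists of steps $t_{j-1}+1,\dots,t_j$.

**Definition 1 (Probe).** A *probe* for $(j,\sigma)$ is a randomized procedure that starts in state $\sigma$ at time $t_{j-1}$, acts for at most $t_j-t_{j-1}$ steps, and returns a number in $[-1,1]$. Its *signature* $g\in[-1,1]^m$ lists its expected output under each value of $Z$.

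**Definition 2 (Replay).** The model admits *$\beta$-replay* if for every $(j,\sigma)$ there is a vector $\kappa_{j,\sigma}\in[0,1]^m$, possibly unknown, with two properties.

1. For all $z$ and $\pi$, $\ \kappa_{j,\sigma}(z)\ge \mathbb P_z^\pi(s_{t_{j-1}}=\sigma)^2$.
2. Given two probes for $(j,\sigma)$ with signatures $g,g'$, a known efficient procedure uses one trial and one run of each probe. It returns a number in $[-1,1]$ whose mean is within $\beta$ of
$$\sum_z w_z\,\kappa_{j,\sigma}(z)\,g(z)\,g'(z).$$

**Theorem 2.** *Suppose the model admits $\beta$-replay with $\beta\le\theta^{-C}$. The Probe-LS algorithm maintains a simulator $Q$ and supports an operation $\mathrm{Update}(\pi)$. Initialization and each update use polynomial time, trials and policy calls. A simulator step uses polynomial time and no trials.*

*Let $\mathrm{Update}$ be called on adaptively chosen policies, each satisfying $Q^\pi(\mathrm{flag})\ge\epsilon$ at the time of the call. With probability at least $1-\delta$, both of the following hold.*

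*(i) (Soundness) For every simulator $Q$ that is built and every policy $\pi$, there is a coupling of $\mathbb P^\pi$ and $Q^\pi$ under which, with probability at least $1-\epsilon$, the trajectories agree until the flag is raised or the trial ends. In particular,*
$$\mathrm{TV}(\mathbb P^\pi,Q^\pi)\le Q^\pi(\mathrm{flag})+\epsilon .$$

*(ii) (Few repairs) The total number of updates is $O(mHS^2\log\theta)$.*

The quantity $Q^\pi(\mathrm{flag})$ can be estimated by simulation alone. The algorithm can therefore certify its accuracy for a new policy without new data.

For the next statement, let the return of a trial be $\sum_{t=1}^H r(s_t)$ for a known function $r$ with values in $[0,1]$. Finitely supported random rewards can be included in the state. The *optimistic return* of a simulated trial is $H$ if the flag is raised, and the return otherwise.

**Corollary 3.** *Suppose trials have at least two episodes, as in any latent bandit with $H\ge2$. Let $\Pi$ be any policy class. Suppose a planner, given a simulator, returns a policy in $\Pi$ whose expected optimistic return is within $\epsilon/2$ of the best in $\Pi$. Then a policy that is $\epsilon$-optimal in $\Pi$ can be found with probability at least $1-\delta$, using polynomially many trials, $O(mHS^2\log\theta)$ planner calls, and polynomially many other operations and policy calls.*

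**Remark:** The output is a sequential predictor and need not be a mixture of $m$ chains. We have not optimized the polynomial, and its degree is large: our parameters use about $\epsilon^{-32}$ trials.

### 2.4 Models That Admit Replay

**Theorem 4.** *Trials with at least two episodes admit $0$-replay, and so do the mixtures in Theorem 1(a). Stationary time-homogeneous chains with mixing time at most $t_{\rm mix}$ and $H\ge8$ admit $\beta$-replay with $\beta=2^{-\lfloor H/(6t_{\rm mix})\rfloor}$.*

For reversible chains, the two probes read the trajectory forwards and backwards from its midpoint. The proof is in Section A.7.

### 2.5 A Barrier Without Replay

Stationarity alone is unlikely to suffice. Given a product distribution on $\{0,1\}^n$, form a chain on $\mathbb Z_n\times\{0,1\}$ that moves from layer $i$ to layer $i+1$ and draws bit $i+1$ afresh. A stationary trajectory with $n$ states is a randomly rotated sample from the product distribution.

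A version of Theorem 1 for all stationary chains would therefore learn mixtures of $m$ product distributions in time $\mathrm{poly}(n,m,1/\epsilon)$. By the reduction in [7], it would also learn decision trees under the uniform distribution in polynomial time, which is a long-standing open problem.

## 3 Probe-LS Algorithm

The algorithm keeps a short list of probes for each time, current state and starting state of the block. It estimates inner products and low-order moments of their signatures. It never estimates the signatures themselves. Section A.1 gives the exact specification.

**(a)** To *simulate*, it repeats two steps.

**Step 1 – (Locate the history):** Consider the vector, indexed by $z$, of likelihood ratios of the current block against the simulator's own predictions. Express it as a combination of signatures. To do so, solve one ridge regression that fits all steps of the block together. Raise the flag if the optimal value is large.

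**Step 2 – (Predict):** Combine the fitted coefficients with the estimated moments to obtain the next-state distribution.

**(b)** To *update* on a policy $\pi$, it performs two steps.

**Step 3 – (Add probes):** Add one probe to each list. The probe runs $\pi$ in the simulator until the block begins, then in the real environment until the time of the list, and then in the simulator again. If the flag is raised in that block, it returns a randomly signed sum of regression coefficients and residuals.

**Step 4 – (Estimate):** Estimate all inner products and moments from fresh trials.

## 4 Conclusion

We showed that separation and non-degeneracy are unnecessary for learning Markov mixtures in polynomial time, provided that part of a trial can be replayed under the same hidden type. Reversibility, mixing and a second episode each provide such a replay.

Three questions remain. The first is to reduce the degree of the polynomial. The second is to decide when a proper mixture can be returned efficiently. The third is whether one can efficiently find a policy that raises the flag whenever one exists. We leave that search to the planner.

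## References

1. R. Sen, K. Shanmugam, M. Kocaoglu, A. G. Dimakis, S. Shakkottai. Contextual bandits with latent confounders: an NMF approach. arXiv:1606.00119.
2. R. Gupta, R. Kumar, S. Vassilvitskii. On mixtures of Markov chains. NeurIPS, 2016.
3. F. Spaeh, C. Tsourakakis. Learning mixtures of Markov chains with quality guarantees. WWW, 2023.
4. C. Kausik, K. Tan, A. Tewari. Learning mixtures of Markov chains and MDPs. ICML, 2023.
5. Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.
6. Z. Fan, J. Li. Efficient algorithms for sparse moment problems without separation. arXiv:2207.13008.
7. J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM J. Comput., 2008.
8. S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.
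9. I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
10. Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
11. J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.
12. J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528.
13. J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.
14. F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920.
15. L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. IISE Transactions, 2021.
16. D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.
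17. S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.
18. A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.
19. N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.
20. R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. Ann. Statist., 2019.
21. R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
22. L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
23. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
24. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

## A Appendix

### A.1 Algorithmic Details

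#### A.1.1 Parameters

Decreasing $\epsilon$ by at most a factor of two, assume that $1/\epsilon$ is an integer. For a large universal constant $C_0$, set
$$N=\lceil C_0\,mHS^2\log\theta\rceil,\qquad d=5SKN,\qquad \gamma=\frac{\epsilon}{4HS},$$
$$B=\frac{4HS^2d^2}{\epsilon\gamma},\qquad \eta=\frac{\epsilon}{4mSH^2(NB)^3},\qquad \zeta=\frac{\eta^2\gamma^2}{7N}.$$
These quantities and their reciprocals are polynomial. For $C$ large enough, the hypothesis of Theorem 2 gives $\beta\le\zeta/2$.

#### A.1.2 Probe Lists

A *node* is a tuple $v=(j,\sigma,t,s)$ with $t_{j-1}<t\le t_j$. It stands for the event that block $j$ starts in $\sigma$ and $s_t=s$. There are $HS^2$ nodes. Each pair $(j,\sigma)$ also has a *root* $(j,\sigma,t_{j-1},\sigma)$.

A probe *at* $v$ is a probe for $(j,\sigma)$ that acts exactly until time $t$ and returns $0$ unless $s_t=s$. A root holds one probe, which takes no step and returns $1$. Each node initially holds one probe that returns $0$, and gains one probe per update. We allow at most $N-1$ updates, so each list has at most $N$ probes.

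Let $G_v$ be the matrix whose columns are the signatures in the list of $v$. For a vector $g$ associated with $(j,\sigma)$, define its weighted version by
$$\bar g(z)=\sqrt{w_z\kappa_{j,\sigma}(z)}\;g(z).$$
Define $\bar G_v$ column by column. Every weighted signature has norm at most $1$.

An *edge* $e$ is labelled by an action $a$. It goes from a node or root $v=(j,\sigma,t-1,s)$ to a node $v'=(j,\sigma,t,s')$. Put
$$D_e=\mathrm{diag}\big(P_{z,t}(s'\mid s,a)\big)_{z\in[m]}.$$
To *extend* a probe at $v$ along $e$, run it, play $a$, and multiply its output by $\mathbf 1\{s_t=s'\}$. By the Markov property, this changes its signature from $g$ to $D_eg$.

#### A.1.3 Tables

At initialization and after every update, we estimate three tables.

*Initial law.* The entries are $\sum_zw_z\mu_z(s)$.

*Gram matrices.* For each edge $e$ from $v$ to $v'$, let
$$F_e=[\,D_e\bar G_v,\ \bar G_{v'}\,],\qquad \Gamma_e=F_e^\top F_e .$$
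Replay estimates each entry of $\Gamma_e$ with bias at most $\beta$.

*Prediction forms.* Take states $\sigma_1,\dots,\sigma_j$ and an edge $e$ leaving a node or root $v$ of $(j,\sigma_j)$. With $v^l=(l,\sigma_l,t_l,\sigma_{l+1})$, define the multilinear form
$$T(c^1,\dots,c^j)=\sum_z w_z\,\mu_z(\sigma_1)\Big[\prod_{l<j}(G_{v^l}c^l)(z)\Big](D_eG_vc^j)(z). \tag{1}$$
To estimate one coefficient, run the corresponding probes consecutively in one trial and multiply their outputs. Return $0$ if some block $l\le j$ does not start in $\sigma_l$. This estimate is unbiased by the Markov property. Since $j\le3$, there are polynomially many coefficients.

Let $n_0$ be a polynomial bound on the total number of entries. For each entry, average $\lceil32\zeta^{-2}\log(4Nn_0/\delta)\rceil$ independent estimates and round to a multiple of $\zeta/4$. Hats denote the results, and we keep $\hat\Gamma_e$ symmetric. The tables are *accurate* if every entry has error at most $\zeta$.

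By rounding a matrix square root, compute a rational symmetric positive definite matrix $R_e$ with
$$\|R_e^2-\hat\Gamma_e-4N\zeta I\|\le N\zeta . \tag{2}$$
If $\hat\Gamma_e+2N\zeta I$ is not positive semidefinite, set $R_e=I$ instead. This cannot happen for accurate tables.

#### A.1.4 The Simulator

For $p\in\mathbb R^S$, let $p^\circ$ be its normalized positive part, or the uniform distribution if that part is zero. Let $\mathrm{round}(p)$ give state $s$ the mass $\gamma(1+\lfloor(1/\gamma-S)p^\circ(s)\rfloor)$, with any remaining mass added to the first state. Then
$$\mathrm{round}(p)(s)\ge\gamma,\qquad \mathrm{TV}(\mathrm{round}(p),p^\circ)\le S\gamma. \tag{3}$$
The second bound holds because $\mathrm{round}(p)\ge(1-S\gamma)p^\circ$ entrywise.

The simulator draws $s_0$ from the rounded estimate of the initial law. Let $q_0$ be the probability that it gave to $s_0$.

Suppose that $h\ge1$ steps of the current block have been taken. They trace a path $v_0,\dots,v_h$ from the root along edges $e_1,\dots,e_h$. Let $q_1,\dots,q_h$ be the probabilities that the simulator gave to the states reached. With $c_0=1$, it solves
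$$V=\min_{c_1,\dots,c_h}\ \sum_{i=1}^h\big(\|c_i\|^2+\|\rho_i\|^2\big),\qquad \rho_i=\frac1\eta R_{e_i}\begin{pmatrix}c_{i-1}/q_i\\-c_i\end{pmatrix}. \tag{4}$$
Here $c_i$ has one coordinate per probe at $v_i$. The minimizer is unique. The whole problem is solved again after every step.

If $V>B^2$, the simulator raises the flag and draws all later states uniformly. Otherwise, $c_h$ becomes the *coefficient* of the block. A block in which no step has been taken has coefficient $1$, and a completed block keeps its last coefficient.

Suppose the next step lies in block $j$ and the action is $a$. Each candidate state $s'$ determines an edge, and hence a form (1) with the observed $\sigma_1,\dots,\sigma_j$. Let $\hat p(s')$ be the value of the estimated form at the block coefficients. The simulator draws the next state from $\mathrm{round}(\hat p)$.

#### A.1.5 The Update

For every trajectory and node $v$, we define a vector $X_v\in\mathbb R^d$. It has one slot of length $N$, and one slot of length $2N$ for each edge entering or leaving $v$. There are at most $2SK$ such edges, so the slots fit. Unused coordinates are zero.

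Suppose the trajectory raises the flag. Let $v_i,e_i,c_i,\rho_i,V$ refer to the instance of (4) that raised it. For $1\le i\le h$, form a vector $x_i$ by placing

- $c_i$ in the first slot,
- $\rho_i$ in the slot of $e_i$, and
- $\rho_{i+1}/q_{i+1}$ in the slot of $e_{i+1}$, if $i<h$.

Set
$$X_{v_i}=\frac{\gamma B}{V}\,x_i . \tag{5}$$
At all other nodes, and on trajectories without a flag, set $X_v=0$. Each coordinate of $x_i$ is at most $\sqrt V/\gamma$ in absolute value, and $V>B^2$. Hence $X_v\in[-1,1]^d$.

$\mathrm{Update}(\pi)$ draws a uniform $\omega\in\{\pm1\}^d$ once. At each node $v=(j,\sigma,t,s)$, it adds the following probe, which stores $\pi$, $\omega$ and the current simulator.

1. Run $\pi$ in the simulator until time $t_{j-1}$. If the simulated state is not $\sigma$, take arbitrary real actions until time $t$ and return $0$.
2. Continue this run of $\pi$ in the real environment until time $t$. The simulator processes the real states as though it had drawn them.
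3. Finish the run in the simulator and return $\langle\omega,X_v\rangle/d$.

This is a probe at $v$, because $X_v=0$ unless the trajectory passes through $v$. The tables are then estimated afresh.

### A.2 Theoretical Insights

**Keeping errors from compounding:** Multiplying estimated operators along a trajectory can amplify errors exponentially. In (4), all coefficients and local errors are bounded together. The analysis propagates each local error through the *true* likelihood ratios, which have mean one. Errors therefore add.

**Finding a missing direction:** One might build new probes from approximate posteriors. The difficulty is that a missing direction can be weaker than the error in those posteriors. We use the optimality conditions of (4) instead. They give an inequality about the true likelihood ratios on every flagged trajectory.

**Measuring that direction:** The likelihood ratios are taken against the simulator itself. Averaging the inequality over simulated trajectories therefore gives exactly the signatures of the probes in Section A.1.5. The simulator's error never enters this step.

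### A.3 Accuracy of the Tables

**Lemma 1.** *With probability at least $1-\delta/2$, all tables that are built are accurate. For accurate tables,*
$$\Gamma_e\preceq R_e^2\preceq\Gamma_e+\eta^2\gamma^2I. \tag{6}$$
*Moreover, $J_e=F_eR_e^{-1}$ and $\Delta_e=F_e^\top J_e-R_e$ satisfy $\|J_e\|\le1$ and $\|\Delta_e\|\le\eta\gamma$.*

*Proof.* Condition on the probe lists. By Hoeffding's inequality, an average deviates from its mean by more than $\zeta/4$ with probability at most $\delta/(2Nn_0)$. Bias and rounding add at most $\zeta/2+\zeta/4$. A union bound over the entries and the at most $N$ rounds of estimation proves the first claim.

The matrix $\Gamma_e$ has dimension at most $2N$, so $\|\hat\Gamma_e-\Gamma_e\|\le2N\zeta$. By (2), the matrix $\Xi=R_e^2-\Gamma_e$ satisfies $N\zeta I\preceq\Xi\preceq7N\zeta I$. This gives (6).

Next, $J_e^\top J_e=R_e^{-1}\Gamma_eR_e^{-1}\preceq I$. Finally, $\Delta_e=-\Xi R_e^{-1}$ and $0\preceq\Xi\preceq R_e^2$, so
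$$\|\Delta_e\|\le\|\Xi^{1/2}\|\,\|\Xi^{1/2}R_e^{-1}\|\le\eta\gamma.\qquad\square$$

### A.4 Soundness of the Simulator

For a path inside one block, define
$$\ell_{i\to h}(z)=\prod_{i<i'\le h}\frac{(D_{e_{i'}})_{zz}}{q_{i'}},\qquad \ell_h=\ell_{0\to h}.$$
The simulator gives positive probability to every state. Thus, under $Q^\pi$, each factor has conditional mean one given the preceding history.

**Lemma 2.** *Suppose the tables are accurate and (4) has value at most $B^2$ on a path of $(j,\sigma)$. Then $\|c_h\|_1\le NB$, and for every $z$,*
$$\sqrt{w_z\kappa_{j,\sigma}(z)}\;\big|\ell_h(z)-(G_{v_h}c_h)(z)\big|\le\eta B\sum_{i=1}^h\ell_{i\to h}(z).$$

*Proof.* The first claim follows from $\|c_h\|\le B$. Define the local errors
$$\xi_i=D_{e_i}G_{v_{i-1}}c_{i-1}/q_i-G_{v_i}c_i .$$
Then $\bar\xi_i=F_{e_i}(c_{i-1}/q_i;\,-c_i)$, so (6) gives $\|\bar\xi_i\|\le\eta\|\rho_i\|\le\eta B$.

Both $\ell_0$ and $G_{v_0}c_0$ equal the all-ones vector, and
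$$\ell_i-G_{v_i}c_i=\frac{D_{e_i}}{q_i}\big(\ell_{i-1}-G_{v_{i-1}}c_{i-1}\big)+\xi_i .$$
Unrolling this recursion gives $\ell_h(z)-(G_{v_h}c_h)(z)=\sum_i\ell_{i\to h}(z)\xi_i(z)$. Now use $|\bar\xi_i(z)|\le\eta B$. $\square$

The bound holds path by path. It therefore does not matter that $\xi_i$ depends on later steps.

**Lemma 3.** *A simulator built from accurate tables satisfies Theorem 2(i).*

*Proof.* Fix $\pi$. Let $L_t(z)$ be the likelihood ratio of $\mathbb P_z^\pi$ to $Q^\pi$ up to time $t$, and let $\Lambda_t=\sum_zw_zL_t(z)$.

Fix $t<H$, and let step $t+1$ lie in block $j$. Let $\mathcal E_t$ be the event that no flag has been raised by time $t$. For $l\le j$, let $h_l$ be the number of steps taken in block $l$, and let $\ell^l$ be the likelihood-ratio vector of those steps. On $\mathcal E_t$, let $\hat\ell^l=G_{v_{h_l}}c_{h_l}$ be its fitted version. Then
$$L_t(z)=\frac{\mu_z(s_0)}{q_0}\prod_{l\le j}\ell^l(z).$$
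Define $\hat L_t$ by replacing each $\ell^l$ with $\hat\ell^l$.

*Error in the likelihoods.* We have $|\hat\ell^l(z)|\le NB$ and $j\le3$. Telescoping the product gives
$$|L_t(z)-\hat L_t(z)|\le(NB)^2\sum_{l\le j}L_{t_{l-1}}(z)\,|\ell^l(z)-\hat\ell^l(z)|.$$
Fix $l,z,\sigma$ with $w_z\kappa_{l,\sigma}(z)>0$. Apply Lemma 2, drop the indicator of $\mathcal E_t$, and use the mean-one property. This yields
$$
\begin{aligned}
&\mathbb E_{Q^\pi}\Big[\mathbf 1\{\mathcal E_t,\ s_{t_{l-1}}=\sigma\}\,w_zL_{t_{l-1}}(z)\,|\ell^l(z)-\hat\ell^l(z)|\Big]\\
&\qquad\le\eta Bh_l\sqrt{w_z}\;\frac{\mathbb P_z^\pi(s_{t_{l-1}}=\sigma)}{\sqrt{\kappa_{l,\sigma}(z)}}\ \le\ \eta Bh_l,
\end{aligned}
$$
where the last step is property 1 of replay. If $w_z\kappa_{l,\sigma}(z)=0$, the same property shows that the expectation is zero. Summing over $l,z,\sigma$ gives
$$\mathbb E_{Q^\pi}\Big[\mathbf 1\{\mathcal E_t\}\sum_zw_z|L_t(z)-\hat L_t(z)|\Big]\le mSH\eta(NB)^3=\frac{\epsilon}{4H}. \tag{7}$$

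*Error in the prediction.* Put
$$p^*(s')=\sum_zw_zL_t(z)P_{z,t+1}(s'\mid s_t,a_{t+1}).$$
Its total mass is $\Lambda_t$. When $\Lambda_t>0$, the true next-state law is $p^*/\Lambda_t$.

The exact form (1), divided by $q_0$, equals the same expression with $\hat L_t$ in place of $L_t$. Accuracy of the tables and $q_0\ge\gamma$ therefore give, on $\mathcal E_t$,
$$\|p^*-\hat p/q_0\|_1\le\sum_zw_z|L_t(z)-\hat L_t(z)|+S\zeta(NB)^3/\gamma. \tag{8}$$
For any vector $p$ with positive part $p_+$,
$$\|p^*-\Lambda_tp^\circ\|_1\le\|p^*-p_+\|_1+\big|\|p_+\|_1-\Lambda_t\big|\le2\|p^*-p\|_1 .$$
Let $\tau_t$ be the total variation distance between the true and simulated next-state laws. Taking $p=\hat p/q_0$ and using (3), we obtain
$$\Lambda_t\tau_t\le\|p^*-\hat p/q_0\|_1+\Lambda_tS\gamma. \tag{9}$$

*Coupling.* Run $\pi$ with the same randomness in both environments. Couple the next states maximally for as long as the histories agree. The initial states differ with probability at most $S\zeta+S\gamma$.

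The probability of a first disagreement at step $t+1$, with no flag by time $t$, is at most
$$\mathbb E_{\mathbb P^\pi}[\mathbf 1\{\mathcal E_t\}\tau_t]=\mathbb E_{Q^\pi}[\mathbf 1\{\mathcal E_t\}\Lambda_t\tau_t].$$
By (7)–(9) and $\mathbb E_{Q^\pi}\Lambda_t=1$, the total probability of a disagreement before the flag is at most
$$\frac\epsilon4+(H+1)S\gamma+\frac{(H+1)S\zeta(NB)^3}{\gamma}\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon{14}<\epsilon.\qquad\square$$

### A.5 From a Flag to a New Probe

For each node, let
$$\Sigma_v=\eta^2I_m+\bar G_v\bar G_v^\top .$$
This matrix is used only in the analysis.

**Lemma 4.** *Suppose the tables are accurate. There are matrices $M_v\in\mathbb R^{m\times d}$, with columns of norm at most $2$ and not depending on the trajectory, such that every flagged trajectory satisfies*
$$\sum_{i=1}^h\big\langle M_{v_i}X_{v_i},\ \Sigma_{v_i}^{-1/2}\bar\ell_i\big\rangle\ge\frac{\gamma B}2 .$$
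*Here $v_1,\dots,v_h$ is the path on which the flag was raised.*

*Proof.* A vector $y$ indexed by the columns of $F_e$ splits into a part $y^-$ for the tail of $e$ and a part $y^+$ for its head. Below, terms with index $h+1$ are zero.

*Optimality conditions.* Differentiating (4) with respect to $c_i$ gives
$$\eta c_i=(R_{e_i}\rho_i)^+-(R_{e_{i+1}}\rho_{i+1})^-/q_{i+1}. \tag{10}$$
The definition of $\rho_i$ and the symmetry of $R_{e_i}$ give
$$\eta\|\rho_i\|^2=\langle(R_{e_i}\rho_i)^-,c_{i-1}\rangle/q_i-\langle(R_{e_i}\rho_i)^+,c_i\rangle .$$
Take the inner product of (10) with $c_i$, add this identity, and sum over $i$. The sum telescopes to
$$\eta V=(R_{e_1}\rho_1)^-/q_1. \tag{11}$$
The right side is a scalar, because the root has one probe.

*An inequality for the true likelihoods.* Define
$$y_i=J_{e_i}\rho_i/\eta,\qquad u_i=y_i-D_{e_{i+1}}y_{i+1}/q_{i+1}.$$
Since $\bar\ell_{i+1}=D_{e_{i+1}}\bar\ell_i/q_{i+1}$, a second telescoping gives
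$$\sum_{i=1}^h\langle u_i,\bar\ell_i\rangle=\langle y_1,\bar\ell_1\rangle .$$
The vector $q_1\bar\ell_1$ is the first column of $F_{e_1}$. Use $F_e^\top J_e=R_e+\Delta_e$, identity (11), Lemma 1, $q_1\ge\gamma$ and $\|\rho_1\|\le\sqrt V$. We get
$$\sum_{i=1}^h\langle u_i,\bar\ell_i\rangle=\frac{\big((R_{e_1}+\Delta_{e_1})\rho_1\big)^-}{\eta q_1}\ge V-\sqrt V\ge\frac V2, \tag{12}$$
because $V>B^2\ge4$.

*Expressing $u_i$ through $x_i$.* Write $v=v_i$, $e=e_i$, $e'=e_{i+1}$ and $\rho'=\rho_{i+1}/q_{i+1}$. By the definitions of $F_e$ and $F_{e'}$,
$$\eta\,\bar G_v^\top u_i=(F_e^\top J_e\rho_i)^+-(F_{e'}^\top J_{e'}\rho')^- .$$
Substituting $F^\top J=R+\Delta$ and using (10) gives
$$\begin{pmatrix}\bar G_v^\top u_i\\ \eta u_i\end{pmatrix}=\begin{pmatrix}c_i\\0\end{pmatrix}+\begin{pmatrix}(\Delta_e\rho_i)^+/\eta\\ J_e\rho_i\end{pmatrix}-\begin{pmatrix}(\Delta_{e'}\rho')^-/\eta\\ D_{e'}J_{e'}\rho'\end{pmatrix}.$$
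Every edge has its own slot in $x_i$. The right side is therefore $M'_vx_i$ for a matrix $M'_v$ that does not depend on the trajectory. By Lemma 1 and $\|D_{e'}\|\le1$, its columns have norm at most $\sqrt2$.

Set
$$M_v=\Sigma_v^{-1/2}[\,\bar G_v,\ \eta I\,]M'_v .$$
The matrix $\Sigma_v^{-1/2}[\bar G_v,\eta I]$ has orthonormal rows, so the columns of $M_v$ also have norm at most $\sqrt2$. Furthermore,
$$M_vx_i=\Sigma_v^{-1/2}(\bar G_v\bar G_v^\top+\eta^2I)u_i=\Sigma_v^{1/2}u_i .$$
Hence $\langle M_vx_i,\Sigma_v^{-1/2}\bar\ell_i\rangle=\langle u_i,\bar\ell_i\rangle$. Multiplying (12) by $\gamma B/V$ and using (5) finishes the proof. $\square$

**Lemma 5.** *Suppose the tables are accurate and $Q^\pi(\mathrm{flag})\ge\epsilon$. With probability at least $1/2$ over $\omega$, $\mathrm{Update}(\pi)$ at least doubles $\det\Sigma_v$ at some node $v$.*

*Proof.* For $b\in[d]$, let $g_{v,b}$ be the signature of the probe in Section A.1.5 when it returns the coordinate $X_{v,b}$ in place of $\langle\omega,X_v\rangle/d$. On a trajectory through $v$, let $\ell_v$ be the likelihood-ratio vector of the path from the root to $v$. On other trajectories, put $\ell_v=0$.

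Given $Z=z$, the run made by this probe differs from a run of $Q^\pi$ only in the steps from the root to $v$. On trajectories through $v$, the ratio of their probabilities is exactly $\ell_v(z)$. On other trajectories, $X_v=0$. Therefore
$$\bar g_{v,b}=\mathbb E_{Q^\pi}\big[X_{v,b}\,\bar\ell_v\big]. \tag{13}$$

Let $M_{v,b}$ be column $b$ of $M_v$. All vectors $X_v$ vanish when there is no flag. Taking expectations in Lemma 4 and applying (13) gives
$$\frac{\epsilon\gamma B}2\le\sum_v\sum_{b=1}^d\big\langle M_{v,b},\Sigma_v^{-1/2}\bar g_{v,b}\big\rangle\le2HS^2d\,\max_{v,b}\|\Sigma_v^{-1/2}\bar g_{v,b}\|.$$
By the choice of $B$, some pair $(v,b^*)$ satisfies $\|\Sigma_v^{-1/2}\bar g_{v,b^*}\|\ge d$.

The probe added at $v$ has weighted signature $\bar g=\frac1d\sum_b\omega_b\bar g_{v,b}$. Fix all signs except $\omega_{b^*}$. The two possible values of $\Sigma_v^{-1/2}\bar g$ are at distance at least $2$, so at least one of them has norm at least $1$. For that sign,
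$$\det(\Sigma_v+\bar g\bar g^\top)=\big(1+\|\Sigma_v^{-1/2}\bar g\|^2\big)\det\Sigma_v\ge2\det\Sigma_v.\qquad\square$$

### A.6 Putting It Together

*Proof of Theorem 2.* Part (i) follows from Lemmas 1 and 3.

For part (ii), consider the potential
$$\Phi=\sum_v\log_2\det(\Sigma_v/\eta^2).$$
It starts at zero and never decreases. Weighted signatures have norm at most one, so
$$\Phi\le mHS^2\log_2(1+N/\eta^2).$$
The logarithm is at most a universal constant times $\log\theta+\log C_0$. For large $C_0$, this gives
$$\Phi<(N-1)/4. \tag{14}$$

For $1\le n\le N-1$, let $I_n=1$ if the $n$-th update does not occur, or starts from inaccurate tables, or increases $\Phi$ by at least one. Otherwise let $I_n=0$. By Lemma 5, $I_n=1$ with conditional probability at least $1/2$ given the past. By the Azuma–Hoeffding inequality,
$$\sum_nI_n\ge(N-1)/4$$
except with probability at most $e^{-(N-1)/8}\le\delta/2$.

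Suppose this inequality holds and all tables are accurate. If $N-1$ updates occurred, then $\Phi\ge(N-1)/4$, contrary to (14). The limit of $N-1$ updates is therefore never reached.

It remains to bound the running time. A simulator step solves one linear system of dimension at most $HN$ and evaluates $S$ forms with at most $N^3$ coefficients each. A probe makes one run of a stored policy and of a stored simulator. That simulator uses only its own tables and calls no earlier probe, so there is no recursion. The tables, the matrices $R_e$ and the probabilities $q_i$ are rounded to a fixed precision, so all numbers have polynomial bit length. Finally, there are polynomially many table entries, and each uses polynomially many trials. $\square$

### A.7 Verifying Replay and Deriving the Applications

*Proof of Theorem 4.* In each case, the two probes use independent internal randomness.

*Episodes.* With $k\ge2$ episodes, take blocks of $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $k\bmod2$ episodes, omitting an empty block. Given $Z=z$, the dynamics from the start of an episode do not depend on the earlier history or on the episode's index.

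Run the first probe from the start of the trial and the second from the start of episode $\lfloor k/2\rfloor+1$. Their outputs are independent given $Z$, so their product has mean $\sum_zw_zg(z)g'(z)$. Take $\kappa\equiv1$.

*Reversible chains.* Let $b=\lfloor H/2\rfloor$, and take blocks of lengths $b$, $b$ and $H\bmod2$. Detailed balance implies that $\mu_z$ is stationary. It also implies that, given $Z=z$ and $s_b=\sigma$, the sequences
$$(s_{b-1},\dots,s_0)\quad\text{and}\quad(s_{b+1},\dots,s_{2b})$$
are independent runs of chain $z$ from $\sigma$.

Feed one sequence to each probe, and multiply the two outputs by $\mathbf 1\{s_b=\sigma\}$. The mean is $\sum_zw_z\mu_z(\sigma)g(z)g'(z)$. Take $\kappa_{j,\sigma}(z)=\mu_z(\sigma)$. Property 1 holds because $\mathbb P_z(s_{t_{j-1}}=\sigma)=\mu_z(\sigma)\le1$.

*Mixing chains.* Take three blocks of length at most $b=\lceil H/3\rceil$. Feed $(s_1,\dots,s_b)$ to the first probe and $(s_{H-b+1},\dots,s_H)$ to the second. Multiply the outputs by $\mathbf 1\{s_0=s_{H-b}=\sigma\}$.

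For $H\ge8$, we have $H-2b\ge H/6$. After $n\,t_{\rm mix}$ steps from any state, a chain is within total variation distance $2^{-n}$ of stationarity [24, Section 4.5]. Thus, given $Z=z$ and $s_0,\dots,s_b$, the probability that $s_{H-b}=\sigma$ is within $\beta$ of $\mu_z(\sigma)$. By the Markov property, the mean output is within $\beta$ of
$$\sum_zw_z\mu_z(\sigma)^2g(z)g'(z).$$
Take $\kappa_{j,\sigma}(z)=\mu_z(\sigma)^2$. $\square$

Both remaining proofs use the same loop. Run Probe-LS with parameters $\epsilon'$ and $\delta/2$. In each round, choose a policy $\pi$ and estimate $Q^\pi(\mathrm{flag})$ by simulation, to within $\epsilon'/2$ with failure probability $\delta/(2N)$. If the estimate is at least $3\epsilon'/2$, call $\mathrm{Update}(\pi)$. Otherwise stop.

Until an estimate fails, every update satisfies the hypothesis of Theorem 2. Apply that theorem to the loop halted at the first failed estimate, and take a union bound. With probability at least $1-\delta$, the loop stops within $N$ rounds, its final simulator is sound, and its final policy has $Q^\pi(\mathrm{flag})\le2\epsilon'$.

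*Proof of Theorem 1.* In case (c), view a pair as one trial with two episodes and a dummy initial state. Theorem 4 then gives the replay required by Theorem 2 in all three cases. In case (b), this uses the lower bound on $H$.

There is only one policy, and the probes only read states, so recorded trajectories suffice. Run the loop with $\epsilon'=\epsilon/3$. The final simulator is within total variation distance $3\epsilon'=\epsilon$ of the true law. It computes its next-state probabilities explicitly, and their product is the probability of a trajectory. $\square$

*Proof of Corollary 3.* Run the loop with $\epsilon'=\epsilon/(8H)$, and let the planner choose the policy in each round. Let $\mathrm{val}(\pi)$ be the true expected return, and let $\mathrm{opt}(\pi)$ be the expected optimistic return in the final simulator.

The coupling in Theorem 2(i) gives, for every $\pi$,
$$\mathrm{val}(\pi)-\epsilon'H\ \le\ \mathrm{opt}(\pi)\ \le\ \mathrm{val}(\pi)+H\big(\epsilon'+Q^\pi(\mathrm{flag})\big).$$
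For the final policy $\hat\pi$ and any $\pi\in\Pi$, it follows that
$$\mathrm{val}(\hat\pi)\ge\mathrm{opt}(\hat\pi)-3\epsilon'H\ge\mathrm{opt}(\pi)-\frac\epsilon2-3\epsilon'H\ge\mathrm{val}(\pi)-\epsilon.\qquad\square$$
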